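# Minimax Regret in Latent Bandits and Latent MDPs: The Exponents 2/3 and 4/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an episodic latent bandit, each of $K$ sessions is played for $H$ steps against one of $M$ unknown $A$-armed bandits, drawn at random and never revealed. We study regret against the best history-dependent policy, with no separation or rank condition. We give an algorithm whose regret is $A^{1/3}K^{2/3}$ times a polynomial in $M$, $H$ and $\log(AK)$. For fixed $H\ge2$ and $M\ge(H+1)^2$, we show that the minimax regret with Bernoulli rewards is $\min\{K,A^{1/3}K^{2/3},\sqrt{A^HK}\}$ up to logarithmic factors. Thus $\sqrt K$ regret is incompatible with a fixed polynomial dependence on $A$, whatever the dependence on $M$ and $H$. For latent MDPs with at least two episodes per session, the corresponding rate is $A^{1/5}K^{4/5}$, and the exponent $4/5$ is optimal in the same sense.

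## 1 Introduction

A recommender meets each visitor for only a few rounds. Visitors belong to a small number of types, but a session is usually too short to identify the type. The recommender should therefore learn, across sessions, the best way to adapt within a session. This is the *episodic latent bandit* problem [1]. When actions also change a state, it becomes a *latent MDP* [2].

Treating histories as states gives $\sqrt K$ regret with a factor $A^{H/2}$. Moment methods avoid this factor, but they are exponential in $\min\{M,H\}$ and converge more slowly. We determine the best rate in $K$ that is compatible with polynomial dependence on the size of the problem.

**Main Contributions.** Our **first** contribution is a lower bound for latent bandits. The regret is at least of order $A^{1/3}K^{2/3}$ throughout $A\le K\le A^{3d-2}$, where $d=\min\{H,\lfloor\sqrt M\rfloor-1\}\ge2$. This holds although every arm is always available and rewards are the only observations.

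**Secondly,** we match this bound with *Dictionary Halving* (DH). It finds an $\varepsilon$-optimal policy from $A/\varepsilon^2$ sessions, up to factors polynomial in $M$, $H$ and logarithms.

**Thirdly,** we show that state transitions change the exponent. With at least two episodes per session, DH needs $A/\varepsilon^4$ sessions and yields regret $A^{1/5}K^{4/5}$, up to polynomial factors in the other parameters. A second lower bound shows that neither exponent can be improved.

**Related work.** The closest work is that of Kwon et al. [1], who learn latent bandits from $\mathrm{poly}(A)+\mathrm{poly}(M,H)^{\min\{M,H\}}$ sessions. Their subspace estimation step alone uses order $A^4/\varepsilon^4$ sessions, so committing to their output gives a regret bound no better than $A^{4/5}K^{4/5}$.

Latent MDPs with one episode per session require a sample size exponential in $M$ [2], and an upper bound of that type is known [3]. Separation between contexts permits better guarantees [4, 5]. For regime-switching bandits, [6] obtains a regret exponent of $2/3$ under a rank condition.

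Lower bounds with exponent $2/3$ are known for revealing POMDPs [7] and for latent MDPs with side information [8]. Like those bounds, ours force a choice between paying for information and searching for a combination. Those constructions rely on states, which a bandit lacks, so we use Brier's scoring rule [9] instead. We hide the combination with moment matching in the style of Chen and Moitra [10], which was used for reward-mixing MDPs in [11].

DH combines halving [12] with a growing table of tests [13]. Spanning sets of this kind are used to learn hidden Markov models from conditional queries [14, 15], which are unavailable here. Certifying a linear relation by the mean of its square is standard in truncated moment problems [16].

## 2 Problem Setup

There are $A$ actions, $S$ states and a set $\mathcal O$ of $Z\ge2$ outcomes. Each outcome specifies, in a known way, a reward in $[0,1]$ and a next state. An *episode* starts at a fixed state $s_0$ and lasts $L$ steps. A *context* $\mu$ gives an outcome distribution $\mu(\cdot\mid h,s,a)$ for each step, state and action. A *model* $\theta$ is a distribution on contexts with at most $M$ atoms.

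In each *session*, a context is drawn independently from the unknown model $\theta^*$ and kept hidden. The learner plays $n\ge2$ episodes in that context, for $H=nL$ steps in total. A *latent bandit* is the case $S=L=1$. It is *Bernoulli* if the outcomes are the rewards $0$ and $1$.

A *policy* maps histories within a session to actions. Let $J_\theta(\pi)$ be its expected total reward and $J_\theta^*=\max_\pi J_\theta(\pi)$. The *gap* of $\pi$ is $J^*_\theta-J_\theta(\pi)$. Before session $i$, the learner chooses a deterministic policy $\pi_i$ using earlier data and private randomness. This also covers randomization within a session. Its regret is
$$R_K=\mathbb E\sum_{i=1}^K\big(J^*_{\theta^*}-J_{\theta^*}(\pi_i)\big).$$
The minimax regret is $R_K^*=\inf_{\text{learners}}\sup_{\theta^*}R_K$. The size parameters and $K$ are known.

We write $\|f\|_\theta^2=\mathbb E_{\mu\sim\theta}f(\mu)^2$. The symbol $\lesssim$ hides a fixed polynomial in $M,H,S,Z$ and the logarithms of $A$, $K$ and the inverse accuracy and confidence parameters. It never hides a power of $A$ or $K$.

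## 3 Algorithms

### 3.1 A Baseline: Learning on the History Tree

A session is a tabular MDP whose states are histories. Running UCBVI [17] on it gives the following bound.

**Proposition 3.1.** *In a latent bandit with $K\ge A^{3H-2}$, this baseline has regret $\widetilde O(\sqrt{A^HK})$, with constants depending only on $H$ and $Z$.*

The baseline ignores the fact that there are only $M$ contexts. The next algorithm uses it.

### 3.2 Dictionary Halving

**Stages.** A *stage* $x=(j,h,s)$ records the number $j$ of episodes left (including the current one), the number $h$ of steps taken in the current episode, and the state $s$. The *start stages* are $e_j=(j,0,s_0)$, and $e_0$ is terminal. Stages with $0<h<L$ are *interior*. The set $\mathcal X_j$ of stages with first coordinate $j$ has at most $SL$ elements.

Let $xo$ be the stage that follows $x$ after outcome $o$. Let $P_{x,a,o}$ be the function $\mu\mapsto\mu(o\mid h,s,a)$. For bandits we write $P_{a,o}$.

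**Tests.** A *suffix test* at $x$ is the expected payoff of a deterministic policy run from $x$, viewed as a function of $\mu$. The payoff may be any $[-1,1]$-valued function of the outcomes. Equivalently, $\mathcal V_{e_0}=[-1,1]$ and
$$\mathcal V_x=\Big\{\sum_oP_{x,a,o}\,v_o:\ a\in[A],\ v_o\in\mathcal V_{xo}\Big\}.$$
Put $\mathcal G_j=\mathcal V_{e_j}$.

A *pure prefix test* at $x=(j,h,s)$ is a function $\mu\mapsto\mathbb P^\pi_\mu(E)$. Here $\pi$ is deterministic, and $E$ is an event about the first $h$ steps of an episode which implies that they end in $s$. Let $\mathcal U_x$ be the convex hull of these functions. It contains $0$.

Running policies one after another and multiplying their payoffs gives three rules.

- **(T1)** $\mathcal G_i\mathcal G_j\subseteq\mathcal G_{i+j}$, and every $\mathcal V_x$ contains the constants in $[-1,1]$.
- **(T2)** For $x\in\mathcal X_j$, we have $\mathcal U_x\mathcal V_x\subseteq\operatorname{conv}\mathcal G_j$, and pure prefix tests at $x$ belong to $\mathcal G_j$.
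- **(T3)** $P_{x,a,o}\mathcal V_{xo}\subseteq\mathcal V_x$. If $xo$ is interior, then $\mathcal U_xP_{x,a,o}\subseteq\mathcal U_{xo}$.

For $f\in\operatorname{conv}\mathcal G_n$, one session gives an unbiased $[-1,1]$-valued estimate of $\mathbb E_{\theta^*}f$. Define
$$\operatorname{dist}(\theta,\theta')=\sup_{g\in\mathcal G_n}|\mathbb E_\theta g-\mathbb E_{\theta'}g|.$$
An optimal policy for $\theta'$ has gap at most $2H\operatorname{dist}(\theta,\theta')$ under $\theta$.

**Parameters.** Given $\lambda\in(0,1]$ and $\delta\in(0,1)$, set
$$k=\lfloor n/2\rfloor,\qquad r=1+\lceil4M\log_2(2/\lambda)\rceil,\qquad \eta=\frac{\lambda^2}{4(Z+1)^2r^2},\qquad \rho=\frac1{2Z+2}.$$
Let $\Theta$ contain the models whose weights and outcome probabilities are multiples of $1/N_0$, where $N_0=\lceil2(M+HZ)/\eta\rceil$. DH maintains a set $\Psi\subseteq\Theta$ of surviving models.

**Dictionaries.** Each stage $x\in\mathcal X_1\cup\dots\cup\mathcal X_k$ has a list $B_x\subseteq\mathcal V_x$, initially $(1)$, and a list $C_x\subseteq\mathcal U_x$, initially empty. Write $B_j=B_{e_j}$, with $B_0=(1)$. Define
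$$c_x=1\ \text{ at start stages},\qquad c_x=\frac1r\sum_{u\in C_x}u\ \text{ at interior stages}.$$
Lists have at most $r$ entries, so $c_x\in\mathcal U_x$. For a list $B$, let $[B]$ be the set of its linear combinations with coefficients in $[-1,1]$.

A *dictionary* is a triple consisting of a weight, a class of tests and a list. Each stage above has the dictionary $(c_x,\mathcal V_x,B_x)$. Each interior one also has $(1,\mathcal U_x,C_x)$.

In a dictionary $(w,\mathcal C,B)$, a test $g\in\mathcal C$ is *represented* by $f\in[B]$ if
$$\|w(g-f)\|_\theta\le\lambda\quad\text{for all but at most }\rho|\Psi|\text{ models }\theta\in\Psi.$$

**Moments.** The current lists determine a family $\mathcal F$ with two parts. Repeated factors are allowed in all products.

(a) For each $1\le j\le k$, $x\in\mathcal X_j$ and action $a$, include all products of two members of
$$D_{x,a}=c_xB_x\ \cup\ \bigcup_oc_xP_{x,a,o}B_{xo}\ \cup\ C_x\ \cup\ B_j .$$

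(b) Include all products $b_1b_2b_3b_4$ with $b_i\in B_{j_i}$, $0\le j_i\le k$ and $\sum_i j_i\le n$. For bandits, also include $P_{a,o}b_1b_2b_3b_4$ whenever $\sum_i j_i\le n-1$.

By (T1)–(T3), $\mathcal F\subseteq\operatorname{conv}\mathcal G_n$. Its size is at most
$$F=SHA(Z+3)^2r^2+(1+AZ)n^4r^4 .$$

**Queries.** Let
$$Q=\big\lceil(r+1)^2(SHr^2+\rho^{-1}\ln|\Theta|)+(SHr^2+1)F\big\rceil .$$
To *query* $f$, average its estimates over $\lceil8\eta^{-2}\ln(2Q/\delta)\rceil$ fresh sessions. Then delete every $\theta\in\Psi$ for which $\mathbb E_\theta f$ differs from this average by more than $\eta$.

> **Algorithm 1: Dictionary Halving (DH)**
>
> 1. Set $\Psi=\Theta$, initialize the lists, and query all of $\mathcal F$.
> 2. While some dictionary $(w,\mathcal C,B)$ has a test $g\in\mathcal C$ with no representative:
>    - Query all products of two members of $\{wg\}\cup wB$.
>    - If some $f\in[B]$ satisfies $\|w(g-f)\|_\theta\le\lambda$ for every $\theta\in\Psi$, leave the lists unchanged.
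>    - Otherwise append $g$ to $B$. If $B$ is a list $C_x$, reset $B_x$ to $(1)$. Query all of the updated $\mathcal F$.
> 3. Return any $\hat\theta\in\Psi$.
>
> Abort with an arbitrary model if $\Psi$ becomes empty, a list would exceed $r$ entries, or more than $Q$ queries would be made.

Each iteration either removes a fixed fraction of $\Psi$ or discovers a new test. Only discoveries trigger a sweep over the actions, and their number is controlled by $M$. This is why the cost is linear in $A$.

#### 3.2.1 Theoretical guarantee of DH

**Theorem 3.2.** *DH uses $\lesssim A\lambda^{-4}$ sessions. With probability at least $1-\delta$,*
$$\operatorname{dist}(\theta^*,\hat\theta)\lesssim\lambda\ \text{ in latent MDPs},\qquad \operatorname{dist}(\theta^*,\hat\theta)\lesssim\lambda^2\ \text{ in latent bandits}.$$
*Hence a policy with gap at most $\varepsilon$ is found from $\lesssim A/\varepsilon^4$ and $\lesssim A/\varepsilon^2$ sessions, respectively.*

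Moments known to accuracy $\lambda^2$ certify linear relations between tests to accuracy $\lambda$. In a bandit, the first-order effect of the remaining errors can itself be measured, which leaves only a second-order term.

### 3.3 DH⁺: Exploration Followed by Commitment

For $K>A$, DH⁺ runs DH with $\delta=1/K$ and then plays an optimal policy for $\hat\theta$. It takes $\lambda=(A/K)^{1/6}$ for bandits and $\lambda=(A/K)^{1/5}$ for MDPs. For $K\le A$, it plays arbitrarily.

**Theorem 3.3.** *DH⁺ has regret $\lesssim A^{1/3}K^{2/3}$ in latent bandits and $\lesssim A^{1/5}K^{4/5}$ in latent MDPs.*

## 4 Lower Bounds on the Regret

In the next two theorems, $c>0$ and $A_0$ depend only on $H$, and $A\ge A_0$. To *learn to accuracy $\varepsilon$* means to output, on every model, a policy with gap less than $\varepsilon$ with probability greater than $1/2$.

**Theorem 4.1.** *Let $2\le d\le H$ and $M\ge(d+1)^2$. For Bernoulli latent bandits and every $K\ge1$,*
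$$R_K^*\ge c\min\big\{K,\ A^{1/3}K^{2/3},\ \sqrt{A^dK}\big\}.$$
*Learning to accuracy $\varepsilon\le c$ requires at least $cA/\varepsilon^2$ sessions.*

In the hard instance, choosing an arm amounts to forecasting the context. The best forecast changes after the first pull of any candidate arm, so pulling it again is costly. A few rare contexts correlate $d$ special arms. This correlation is invisible unless the learner repeats a special arm or pulls all $d$ of them.

**Theorem 4.2.** *Let $n,d\ge2$, $L=d+1$ and $M\ge2(d+1)^2$. For a class of latent MDPs with $S=4$ and $Z=13$, and every $K\ge1$,*
$$R_K^*\ge c\min\big\{K,\ A^{1/5}K^{4/5},\ \sqrt{A^dK}\big\}.$$
*Learning to accuracy $\varepsilon\le c$ requires at least $c\min\{A/\varepsilon^4,A^d/\varepsilon^2\}$ sessions.*

Here the relevant contexts reach the special actions only with probability of order $\varepsilon$. Repeating one of these actions produces a signal of order $\varepsilon^2$ against constant noise.

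## 5 On the Optimality of DH⁺

**Corollary 5.1.** *Fix $H\ge2$ and $M\ge(H+1)^2$. For Bernoulli latent bandits, uniformly over $A\ge A_0$ and $K\ge1$,*
$$R_K^*=\widetilde\Theta\Big(\min\big\{K,\ A^{1/3}K^{2/3},\ \sqrt{A^HK}\big\}\Big).$$

*Proof.* Theorem 4.1 with $d=H$ gives the lower bound. The three terms are smallest for $K\le A$, for $A\le K\le A^{3H-2}$ and for $K\ge A^{3H-2}$, respectively. In these ranges use $R_K\le HK$, Theorem 3.3 and Proposition 3.1. ∎

**Corollary 5.2.** *Suppose that $R_K^*\le f(M,H,S,Z)A^pK^e$ for all parameter values, where $f$ is any function and $p,e$ are constants. Then $e\ge2/3$ for latent bandits, and $e\ge4/5$ for latent MDPs with any fixed $n\ge2$.*

*Proof.* Fix $d$, take $K=A^d$ and let $A\to\infty$. Theorems 4.1 and 4.2 give $p+ed\ge(1+2d)/3$ and $p+ed\ge(1+4d)/5$, respectively. Now let $d\to\infty$. ∎

DH⁺ attains both exponents, up to logarithms, with a polynomial $f$.

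## 6 Conclusion and Future Work

With polynomial dependence on the problem size, the optimal regret exponent is $2/3$ for latent bandits and $4/5$ for latent MDPs with repeated episodes. Three questions remain.

**Firstly,** our guarantees are statistical. DH searches over models and tests, and it is not computationally efficient.

**Secondly,** the dependence on $M$ and $H$ is not tight. The upper bounds contain large polynomials, and the constants in the lower bounds decay quickly with $H$.

**Finally,** we locate the transition to $\sqrt K$ regret only for bandits with $M\ge(H+1)^2$. Its location for smaller $M$, and for MDPs, is not determined here.

# Appendices

- Appendix A contains three auxiliary lemmas.
- Appendices B and C prove Theorem 3.2.
- Appendix D proves the regret upper bounds.
- Appendix E proves the lower bounds.

## A Auxiliary Results

The first lemma is the usual determinant argument [18].

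**Lemma A.1.** *Let $g_1,\dots,g_t$ lie in the unit ball of $\mathbb R^M$. If each $g_i$ is at distance more than $\lambda/\sqrt2$ from $[g_1,\dots,g_{i-1}]$, then $t\le4M\log_2(2/\lambda)$.*

*Proof.* Let $\Sigma_i=\frac{\lambda^2}2I+\sum_{l\le i}g_lg_l^\top$. The ridge regression identity gives
$$g_i^\top\Sigma_{i-1}^{-1}g_i=\min_\alpha\Big\{\|\alpha\|_2^2+\frac2{\lambda^2}\Big\|g_i-\sum_{l<i}\alpha_lg_l\Big\|^2\Big\}>1,$$
since the second term exceeds $1$ whenever $\|\alpha\|_2\le1$. So each vector at least doubles the determinant. Bounding the determinant by the trace gives $2^y\le1+2y/\lambda^2$, where $y=t/M$. If $y<4$, the claim holds. Otherwise $y\le2^{y/2}$, so $2^{y/2}\le3/\lambda^2$, which implies the claim. ∎

**Lemma A.2** (barycentric spanner [19]). *A bounded subset of $\mathbb R^D$ contains at most $D$ elements of which every other element is a combination with coefficients in $[-2,2]$.*

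*Proof.* From the set, choose a basis of its span whose absolute determinant is at least half the supremum. Apply Cramer's rule. ∎

The third lemma is a version of the moment matching in [10].

**Lemma A.3.** *For $d\ge2$, there is a random $\sigma\in[-1,1]^d$ with at most $d^2+d+1$ values such that $\mathbb E\prod_{j\in I}\sigma_j=0$ for every nonempty $I\subsetneq[d]$, and $\zeta:=\mathbb E\prod_{j=1}^d\sigma_j>0$.*

*Proof.* Let $\xi^0=(1,\dots,1)$. For $i\in[d]$, let $\xi^i$ equal $1$ before coordinate $i$, equal $-(d-i+1)$ at coordinate $i$, and equal $0$ afterwards. If $I$ has largest element $l$, then
$$\sum_{i=0}^d\prod_{j\in I}\xi^i_j=1+(d-l)-(d-l+1)=0.$$
For each $s,i\in\{0,\dots,d\}$, put mass $2^d$ at $s\xi^i/d^2$. There are at most $d(d+1)+1$ distinct points, and all nonempty multilinear moments vanish.

Now add $(-1)^{d-s}\binom ds$ to the mass at $s\xi^0/d^2$, and normalize. All masses remain positive. The claim follows because $\sum_s(-1)^{d-s}\binom ds s^l$ equals $0$ for $l<d$ and $d!$ for $l=d$. ∎

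## B Analysis of DH: Termination and Cost

We have $\ln|\Theta|\le M(1+LSAZ)\ln(N_0+1)$, so $Q\lesssim A$. Each query takes $\lesssim\lambda^{-4}$ sessions. This proves the session bound in Theorem 3.2.

A probability vector of length $z$ can be rounded to the grid with $\ell_1$ error at most $z/N_0$. Replacing the weights and then the $H$ outcome distributions one at a time, we obtain $\theta^\circ\in\Theta$ with
$$\operatorname{dist}(\theta^*,\theta^\circ)\le(M+HZ)/N_0\le\eta/2 .$$
By Hoeffding's inequality, applied conditionally on the past, all queries are accurate to $\eta/2$ with probability at least $1-\delta$. We work on this event in Appendices B and C.

On this event $\theta^\circ$ is never deleted. Any two surviving models agree to within $2\eta$ on the mean of every queried function.

Suppose that $f=\sum_i\alpha_if_i$ with $\sum_i|\alpha_i|\le(Z+1)r$, and that all products $f_if_{i'}$ have been queried. Expanding the square gives
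$$\big|\|f\|_\theta^2-\|f\|_{\theta'}^2\big|\le2\eta(Z+1)^2r^2=\lambda^2/2\qquad(\theta,\theta'\in\Psi).\tag{B.1}$$

**Lemma B.1.** *DH reaches Line 3 without aborting.*

*Proof.* Suppose that $g$ is appended to $B$. For each $f\in[B]$, some survivor has $\|w(g-f)\|_\theta>\lambda$. By (B.1), $\|w(g-f)\|_{\theta^\circ}>\lambda/\sqrt2$.

The space $L^2(\theta^\circ)$ has dimension at most $M$, and $|wg|\le1$. The weight of a dictionary changes only when its list is reset. By Lemma A.1, a list therefore receives at most $r-1$ new entries between resets. So no list exceeds $r$ entries. Each stage has at most $(r-1)+r(r-1)<r^2$ appends, and there are at most $SHr^2$ appends in total.

Now suppose that an iteration leaves the lists unchanged, with witness $f$. Before its queries, $f$ did not represent $g$, so more than $\rho|\Psi|$ models violated $\|w(g-f)\|_\theta\le\lambda$. All of them were deleted. There are at most $\rho^{-1}\ln|\Theta|$ such iterations.

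Each iteration makes at most $(r+1)^2$ queries besides those of $\mathcal F$. The family $\mathcal F$ is queried at most $SHr^2+1$ times. The total is at most $Q$. ∎

## C Analysis of DH: Estimation Error

From now on, $\Psi$ and the lists have their final values. Every test in every dictionary has a representative, and all of $\mathcal F$ has been queried.

### Step 1: Local relations hold for every surviving model

For each stage and each $v\in\mathcal V_x$, fix a representative $\tilde v\in[B_x]$. Take $\tilde v=v$ when $v$ is constant, including at $e_0$. For interior $x$ and $u\in\mathcal U_x$, fix a representative $\check u\in[C_x]$. Since prefix tests are nonnegative,
$$|v-\tilde v|\le r+1,\qquad|\check u|\le rc_x.\tag{C.1}$$
A pure prefix test $u$ at an interior $x\in\mathcal X_j$ also belongs to $\mathcal G_j$. It therefore has a second representative $\tilde u\in[B_j]$.

A *residual* at $x$ is a function
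$$p=\sum_oP_{x,a,o}\tilde v_o-\tilde v,\qquad\text{where }v=\sum_oP_{x,a,o}v_o,\quad v_o\in\mathcal V_{xo}.$$
Put $\Lambda=4Zr\lambda$.

**Lemma C.1.** *For every $\theta\in\Psi$, every residual $p$ at $x$, and every pure prefix test $u$ at an interior stage,*
$$\|c_xp\|_\theta\le\Lambda,\qquad\|\tilde u-\check u\|_\theta\le\Lambda.$$

*Proof.* Put $u_o=c_xP_{x,a,o}$. If $xo$ is interior, then $u_o\in\mathcal U_{xo}$ by (T3). Consider the inequalities saying that $\tilde v$, the $\tilde v_o$ and these $\check u_o$ approximate their tests to within $\lambda$. There are at most $2Z+1$ of them, and each fails for at most $|\Psi|/(2Z+2)$ models. Some $\theta'\in\Psi$ satisfies them all.

We have
$$c_xp=c_x(v-\tilde v)-\sum_ou_o(v_o-\tilde v_o).$$
If $xo$ is a start stage, the term for $o$ has $\theta'$-norm at most $\lambda$. Otherwise (C.1) bounds its norm by
$$r\|c_{xo}(v_o-\tilde v_o)\|_{\theta'}+(r+1)\|u_o-\check u_o\|_{\theta'}\le(2r+1)\lambda .$$
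Thus $\|c_xp\|_{\theta'}\le(1+Z(2r+1))\lambda$.

The function $c_xp$ is a combination of members of $D_{x,a}$ with absolute coefficient sum at most $(Z+1)r$. By (B.1), every $\theta\in\Psi$ has $\|c_xp\|_\theta\le(2+Z(2r+1))\lambda\le\Lambda$.

Similarly, some survivor satisfies both $\|u-\tilde u\|\le\lambda$ and $\|u-\check u\|\le\lambda$. Apply (B.1) to $\tilde u-\check u$, a combination of members of $B_j\cup C_x$. This gives $\|\tilde u-\check u\|_\theta\le3\lambda\le\Lambda$ for every survivor. ∎

### Step 2: Local errors accumulate only polynomially

Define the following functions of $\mu$:
$$R_x=\sup_p|p|,\qquad Y_x=\sup_u|\tilde u-\check u|,\qquad E_j=\sup_{g\in\mathcal G_j}|g-\tilde g|.$$
The first two suprema run over the residuals and the pure prefix tests at $x$. Set $Y_x=0$ at start stages, and note that $E_0=0$. Let
$$W_j=\sum_{x\in\mathcal X_j}(rc_xR_x+Y_x).$$

**Lemma C.2.** *For $1\le j\le k$, we have $E_j\le E_{j-1}+10rSL\,W_j$ pointwise.*

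*Proof.* Fix $\mu$ and evaluate all functions at it. Run the policy of a test $g\in\mathcal G_j$ in context $\mu$. After $t$ steps, let $v_t$ be the suffix test that remains, and let $p_t$ be the residual of its next step. Then $v_t$ is a martingale, and the conditional mean of $\tilde v_{t+1}$ is $\tilde v_t+p_t$. For any stopping time $T$ within the test,
$$g-\tilde g=\mathbb E[v_T-\tilde v_T]+\mathbb E\sum_{t<T}p_t.\tag{C.2}$$

We use a first-exit argument, as in [20]. Call $x\in\mathcal X_j$ *bad* if $R_x>1/(2SL)$, and *good* otherwise. Let $T$ be the first time at which a bad stage or $e_{j-1}$ is reached. Let $\omega_x$ be the largest probability, over policies started at $e_j$, of reaching $x$ with no earlier visit to a bad stage. Put
$$\Gamma=\sum_{x\text{ good}}\omega_xR_x .$$
For every $g$, the last term of (C.2) has absolute value at most $\Gamma$.

For interior $x$, hold the bad set fixed. The event and the maximizing policy in the definition of $\omega_x$ then define a pure prefix test $u$ with $u(\mu)=\omega_x$. Its payoff is determined by time $T$, so $v_T$ is constant and $\tilde v_T=v_T$. By (C.2), $|u-\tilde u|\le\Gamma$. Together with (C.1), this gives
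$$\omega_x\le rc_x+Y_x+\Gamma.\tag{C.3}$$
This also holds at $e_j$, where $\omega_x=c_x=1$.

Multiply (C.3) by $R_x$ and sum over good stages. We obtain $\Gamma\le W_j+\Gamma/2$, so $\Gamma\le2W_j$. At a bad stage, $c_x\le2SL\,c_xR_x$. Summing (C.3) over bad stages therefore gives
$$\sum_{x\text{ bad}}\omega_x\le2SL\,W_j+SL\,\Gamma\le4SL\,W_j .$$

For a general $g$, the quantity $|v_T-\tilde v_T|$ is at most $r+1$ at a bad stage and at most $E_{j-1}$ at $e_{j-1}$. Thus (C.2) gives
$$|g-\tilde g|\le E_{j-1}+\big(4SL(r+1)+2\big)W_j\le E_{j-1}+10rSL\,W_j .\qquad∎$$

Let $\theta\in\Psi$. By Lemma C.1, each of its at most $M$ atoms contributes at most $\Lambda^2$ to $\|c_xR_x\|_\theta^2$, and likewise to $\|Y_x\|_\theta^2$. Hence $\|W_j\|_\theta\le2rSL\sqrt M\Lambda$. Summing Lemma C.2 over episodes,
$$\|E_j\|_\theta\le20r^2S^2H^2\sqrt M\,\Lambda\qquad(j\le k).\tag{C.4}$$

### Step 3: From half sessions to full sessions

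Put $\Lambda'=60r^4S^2H^2\sqrt M\,\Lambda$. Then $\Lambda'\lesssim\lambda$.

**Lemma C.3.** *Let $g\in\mathcal G_l$ with $l\le n$. There is a function $\hat g$ with $\|g-\hat g\|_\theta\le\Lambda'$ for every $\theta\in\Psi$. It is a combination, with coefficients in $[-1,1]$, of at most $r^3$ products $b_1b_2b_3$, where $b_i\in B_{j_i}$ and $j_1+j_2+j_3=l$.*

*Proof.* For $j\le\min\{l,k\}$, let $\tau$ be the history of the first $l-j$ episodes of $g$. Let $g_\tau\in\mathcal G_j$ be the test that remains, and write $\tilde g_\tau=\sum_{b\in B_j}\alpha_{\tau,b}\,b$. The function $t_b(\mu)=\mathbb E_\mu\alpha_{\tau,b}$ belongs to $\mathcal G_{l-j}$, and
$$g=\sum_{b\in B_j}t_b\,b+\mathbb E_\mu[g_\tau-\tilde g_\tau].\tag{C.5}$$
The last term is bounded pointwise by $E_j$.

Since $n\le3k$, we can write $l=j_1+j_2+j_3$ with $0\le j_i\le k$. Apply (C.5) to $g$ with $j_1$, then to each coefficient with $j_2$, then to each new coefficient with $j_3$. The final coefficients lie in $\mathcal G_0=[-1,1]$. The total remainder is at most $E_{j_1}+rE_{j_2}+r^2E_{j_3}$. Now use (C.4). ∎

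All products in $\hat g$ were queried in part (b) of $\mathcal F$, with $b_4=1$. So for $\theta,\theta'\in\Psi$,
$$\operatorname{dist}(\theta,\theta')\le2\Lambda'+2r^3\eta\lesssim\lambda .$$
Taking the pair $\theta^\circ,\hat\theta$ proves Theorem 3.2 for latent MDPs.

### Step 4: The second-order bound for bandits

In a bandit every stage is a start stage, so $c_x=1$. Let $\mathcal P_i$ be the set of residuals at $e_i$. Fix $\theta,\theta'\in\Psi$ and let $\Omega$ be the union of their supports, so that $|\Omega|\le2M$. By Lemma A.2, there are at most $2M$ residuals $p_{i,m}\in\mathcal P_i$ that span $\mathcal P_i$ on $\Omega$ with coefficients in $[-2,2]$.

Apply (C.2) to $g_\tau$, with $T$ equal to its last step. The remainder in (C.5) becomes $\sum_{i=1}^j\mathbb E_\mu p^{(i)}$, where $p^{(i)}\in\mathcal P_i$ is determined by the first $l-i$ pulls. Expand $p^{(i)}$ in the spanning residuals. Half of each coefficient is a valid payoff for those pulls. Hence, on $\Omega$, the remainder equals
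$$2\sum_{i=1}^j\sum_mt_{i,m}\,p_{i,m},\qquad t_{i,m}\in\mathcal G_{l-i}.$$

Take $g\in\mathcal G_n$. The proof of Lemma C.3 produces at most $3r^2$ such remainders. Each is multiplied by at most two list entries, which (T1) absorbs into $t_{i,m}$. So on $\Omega$, the difference $g-\hat g$ is a sum of at most $3r^2nM$ terms $2tp$, with $p\in\mathcal P_i$ and $t\in\mathcal G_{n-i}$ for some $i$.

For each term, apply Lemma C.3 to $t$ and write
$$tp=\hat t\,p+(t-\hat t)\,p .$$
The function $\hat tp$ is a combination of members of part (b) of $\mathcal F$, with absolute coefficient sum at most $(Z+1)r^4$. Its means under $\theta$ and $\theta'$ differ by at most $2(Z+1)r^4\eta$. By Cauchy–Schwarz, the mean of $(t-\hat t)p$ has absolute value at most $\Lambda'\Lambda$ under either model. Therefore
$$\operatorname{dist}(\theta,\theta')\le2r^3\eta+12r^2nM\big((Z+1)r^4\eta+\Lambda\Lambda'\big)\lesssim\lambda^2 .$$
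Taking the pair $\theta^\circ,\hat\theta$ completes the proof of Theorem 3.2. ∎

## D Regret Upper Bounds: Proofs of Proposition 3.1 and Theorem 3.3

*Proof of Proposition 3.1.* Theorem 1 of [17] concerns episodic MDPs with $S'$ states, horizon $H'$ and known rewards in $[0,1]$. With probability $1-\delta$, it bounds the regret of UCBVI by $O(H'^{3/2}\iota\sqrt{S'AK}+H'^2S'^2A\iota^2)$, where $\iota=\ln(5H'^2S'AK/\delta)$.

Use as states the histories of length less than $H$, together with $Z$ absorbing states that record only the final outcome. Pay each reward on the following step. Then rewards are known, $H'=H+1$ and $S'=O((AZ)^{H-1})$. With $\delta=1/K$, the expected regret is $\widetilde O(\sqrt{A^HK}+A^{2H-1})$. The first term dominates when $K\ge A^{3H-2}$. ∎

*Proof of Theorem 3.3.* For $K\le A$, use $R_K\le HK$. Otherwise, each exploration session costs at most $H$, and the failure event contributes at most $HK\delta=H$. Theorem 3.2 gives $R_K\lesssim A\lambda^{-4}+K\lambda^2$ for bandits and $R_K\lesssim A\lambda^{-4}+K\lambda$ for MDPs. This remains valid if exploration is unfinished after $K$ sessions. Substitute the chosen values of $\lambda$. ∎

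## E Analysis of the Lower Bounds

In this appendix, $C$ and $c$ are positive constants that depend only on $H$. The random vector $\sigma$ and the number $\zeta$ come from Lemma A.3.

### E.1 A testing lemma

Consider a null model $\theta_0$ and alternatives $\theta_{\mathbf a}$, indexed by *keys* $\mathbf a\in[m]^d$. Let $P_0^\pi$ and $P^\pi_{\mathbf a}$ be the laws of one session under $\pi$. Label each policy *regular* or *irregular*, and assign it a set of at most $N$ keys that it *tries*.

**Lemma E.1.** *Assume that $m^d\ge4N$ and that:*

1. *under $\theta_0$, every irregular policy has gap at least $\gamma$;*
2. *under $\theta_{\mathbf a}$, every policy that does not try $\mathbf a$ has gap at least $\Delta$;*
3. *for every $\pi$, the average over $\mathbf a$ of $\mathrm{KL}(P_0^\pi\|P^\pi_{\mathbf a})$ is at most $\alpha+\beta\mathbf 1\{\pi\text{ is irregular}\}$.*

*If $\alpha K\le1/16$, then $R_K^*\ge\min\{\gamma/(16\beta),\Delta K/2\}$. Moreover, learning to accuracy $\Delta$ requires more than $1/(8(\alpha+\beta))$ sessions.*

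*Proof.* Let $I$ be the expected number of irregular sessions under $\theta_0$. If $I\ge1/(16\beta)$, the regret under $\theta_0$ is at least $\gamma/(16\beta)$.

Otherwise, the chain rule bounds the average divergence between the laws of the whole interaction by $\alpha K+\beta I\le1/8$. By the inequalities of Pinsker and Jensen, their average total variation distance is at most $1/4$. Under $\theta_0$, the expected fraction of sessions that try $\mathbf a$ averages to at most $N/m^d\le1/4$. So for some $\mathbf a$, this expected fraction is at most $1/2$ under $\theta_{\mathbf a}$. The regret there is at least $\Delta K/2$.

If $(\alpha+\beta)K\le1/8$, the same divergence bound holds for every learner. For some $\mathbf a$, the output policy then tries $\mathbf a$ with probability at most $1/2$ under $\theta_{\mathbf a}$. ∎

To check condition 3, we use
$$\mathrm{KL}(P\|P')\le\sum_y\frac{(P(y)-P'(y))^2}{P'(y)}.\tag{E.1}$$

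### E.2 Proof of Theorem 4.1

**Step 1: The null model.** Divide the arms into groups $0,1,\dots,H$. Each group $j\ge1$ has $m=\lfloor A/(H+1)\rfloor\ge2$ arms, and group $0$ has the rest. Put
$$q_0=1,\qquad q_j=\frac1{1+2^{j-1}}\quad(1\le j\le H),\qquad\kappa=\frac{2^{-3H-4}}{H^2}.$$
Distinct $q_j$ differ by at least $2^{-H-1}$. The null model has two equally likely contexts $z\in\{0,1\}$. In context $z$, every arm of group $j$ has mean
$$z/2+\kappa\big(1-(z-q_j)^2\big).$$

A policy assigns an arm to each reward string of length less than $H$. Call it *regular* if it uses group $j$ after the string $0^{j-1}$, and group $0$ after every string containing a $1$.

Let $\ell_\kappa(\pi)=\mathbb E\sum_t(z-q_{j_t})^2$, where $j_t$ is the group played at step $t$. Then
$$J_{\theta_0}(\pi)=H/4+\kappa H-\kappa\ell_\kappa(\pi).$$
Coupling the rewards with those for $\kappa=0$ gives $|\ell_\kappa(\pi)-\ell_0(\pi)|\le H^2\kappa$.

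For $\kappa=0$, the law of the rewards does not depend on the policy. Each string of length less than $H$ has probability at least $2^{-H}$. The posterior mean of $z$ is $q_j$ after $0^{j-1}$, and it is $q_0$ after any other string. By the bias–variance decomposition, $\ell_0$ is larger for an irregular policy than for a regular one by at least $2^{-H}(2^{-H-1})^2=2^{-3H-2}$.

All regular policies have the same value under $\theta_0$, and $2H^2\kappa=2^{-3H-3}$. So they are optimal, and condition 1 holds with $\gamma=\kappa2^{-3H-3}$.

**Step 2: The alternatives.** A key selects one *special* arm $a_j$ from each group $j\in[d]$. Fix $0<\nu\le\gamma/H$. To form $\theta_{\mathbf a}$, move mass $\nu$ from context $z=1$ to new contexts indexed by $\sigma$, in proportion to the law of $\sigma$.

Context $\sigma$ agrees with context $z=1$ except on the special arms. The mean of $a_j$ is shifted by $-\sigma_j/4$ for $j<d$, and the mean of $a_d$ by $+\sigma_d/4$. There are at most $d^2+d+3\le(d+1)^2$ contexts.

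A regular policy tries the key formed by its arms after $0^0,\dots,0^{d-1}$. An irregular policy tries no key. Thus $N=1$.

A regular policy pulls each special arm at most once. The probability of any reward string in context $\sigma$ is therefore multilinear in $\sigma$. On averaging, only the constant term and the term containing all $d$ coordinates remain. Hence $P^\pi_{\mathbf a}=P^\pi_0$ for every regular policy that does not try $\mathbf a$.

For a regular policy that tries $\mathbf a$, the alternative moves probability $\nu\zeta4^{-d}$ from the prefix $0^d$ to the prefix $0^{d-1}1$. This mass continues as in context $z=1$. There group $0$ has the largest mean, so the continuation after a success is at least as valuable. The value thus increases by at least $\Delta=\nu\zeta4^{-d}$.

An irregular policy has value at most $J^*_{\theta_0}-\gamma+H\nu\le J^*_{\theta_0}$ under the alternative. Condition 2 follows.

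**Step 3: Information.** Every reward string has probability at least $4^{-H-1}$ under $\theta_{\mathbf a}$, because of context $z=1$. Its probabilities under the two models differ by at most $\nu$. By (E.1), the divergence is at most $C\nu^2$.

For a regular policy, the divergence vanishes for all but one key. For any policy, it vanishes unless one of the fewer than $2^H$ arms that the policy uses is special. This happens for at most a fraction $2^H/m$ of the keys. Condition 3 therefore holds with
$$\alpha=C\nu^2/m^d,\qquad\beta=C\nu^2/m .$$

**Step 4: Conclusion.** Take $\nu=c\min\{1,(m/K)^{1/3},(m^d/K)^{1/2}\}$ with $c$ small enough. Then $\nu\le\gamma/H$, $\alpha K\le1/16$ and $m/\nu^2\ge\nu K$. Lemma E.1 bounds the regret below by a constant multiple of $\nu K$, which is the claimed bound. For the bound on learning, choose $\nu$ so that $\Delta=\varepsilon$. ∎

### E.3 Proof of Theorem 4.2

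**Step 1: The null model.** The states are $s_0$, *idle*, $+$ and $-$. A context consists of a uniform bit $z$ and an independent uniform type, *bold* or *shy*. Fix $0<\nu\le1/2$. The first step of each episode reveals $z$ and works as follows.

- Actions $1$ and $2$ *bet* on $z=0$ and $z=1$. They pay $1$ if correct and $0$ otherwise, and they lead to the idle state.
- Every other action *enters* and pays $3/4$. It leads to state $+$ with probability $1/2$ in a bold context and $\nu$ in a shy context. Otherwise it leads to the idle state.

The idle state lasts for the remaining $d$ steps and pays $1/2$ at the last one. From state $+$, the remaining steps form a *passage*. Each step of a passage produces a sign, and the state records the product of the signs so far. The last step pays $1$ if the final product is $+$. All other rewards are $0$. Eight outcomes suffice for the first step and five for the others.

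Under $\theta_0$, all signs are independent and fair. The last step of each episode then pays $1/2$ in expectation under every policy.

For a fixed policy, call an outcome sequence *possible* if it has positive probability in a bold context. Under $\theta_0$ and all the alternatives below, only possible sequences occur, and each has probability at least $2^{-H-2}$. In particular, there are at most $2^{H+2}$ of them.

Call a policy *regular* if, on every possible sequence, it enters in the first episode and bets on the revealed $z$ in all later ones. Betting in the first episode loses $1/4$ in expectation. Any later deviation loses at least $1/4$ when it occurs. So regular policies are optimal, and condition 1 holds with $\gamma=2^{-H-4}$.

**Step 2: The alternatives.** Let $\mathbf a\in[A]^d$, so that $m=A$. Under $\theta_{\mathbf a}$, a shy context also carries an independent copy of $\sigma$. In that context, action $a_j$ at the $j$th step of a passage produces a sign with mean $\sigma_j$. Everything else is unchanged. There are at most $2+2(d^2+d+1)\le2(d+1)^2$ contexts.

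A policy tries $\mathbf a$ if some passage on some possible sequence uses exactly the actions $\mathbf a$. We may take $N=n2^{H+2}$, and $A^d\ge4N$ once $A\ge A_0$.

Consider a possible sequence $y$ with $i$ passages. Its probability in any shy context is at most $\nu^i$, and the bold contexts are the same in both models. Hence
$$|P_0^\pi(y)-P^\pi_{\mathbf a}(y)|\le\nu^i .$$
We can say more in each case.

- If $i=0$, the difference is zero.
- If $i=1$, the likelihood is multilinear in $\sigma$. By Lemma A.3, the difference is zero unless the passage uses $\mathbf a$.
- If $i\ge2$, the policy is irregular. The difference is zero unless some passage uses $a_j$ at its $j$th step for some $j$. For a fixed policy, this can happen for at most a fraction $Nd/A$ of the keys.

By (E.1), condition 3 holds with
$$\alpha=C\nu^2/A^d,\qquad\beta=C\nu^4/A .$$

**Step 3: Gaps.** The regular policy that always uses $\mathbf a$ in its passage has value $J^*_{\theta_0}+\zeta\nu/4$ under $\theta_{\mathbf a}$. For a policy that does not try $\mathbf a$, only sequences with $i\ge2$ change probability. Its value is therefore at most $J^*_{\theta_0}+C\nu^2$. For $\nu\le c$, condition 2 holds with $\Delta=\zeta\nu/8$.

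**Step 4: Conclusion.** Take $\nu=c\min\{1,(A/K)^{1/5},(A^d/K)^{1/2}\}$ with $c$ small enough. Then $\alpha K\le1/16$ and $A/\nu^4\ge\nu K$. Lemma E.1 bounds the regret below by a constant multiple of $\nu K$, which is the claimed bound. For the bound on learning, choose $\nu$ so that $\Delta=\varepsilon$. ∎
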